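\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\He}{He}

\title{Energy Uncertainty Suffices: Near-Optimal Active Learning of Forces for Wide Neural Network Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
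Neural network potentials are judged by their forces, yet their training configurations are often chosen by a scalar uncertainty built from the neural tangent kernel (NTK) of the energy. A label reveals $d$ force components, while this uncertainty records a single rank-one update, so the rule could waste a factor of $d$ in reference calculations. We prove that for wide isotropic networks it does not. Let the target be a random infinitely wide, fully connected network of any fixed depth on normalized inputs, with ReLU, SiLU, softplus, or tanh activation. Suppose that some adaptive procedure reaches mean-square force error $\lambda$ throughout a candidate pool from $n(d+1)$ arbitrary linear measurements, the content of $n$ labels. Then greedy selection by energy uncertainty reaches error $O(\lambda)$ with $O(n\log(n/\lambda)\log\log(1/\lambda))$ labels, provided that $n/\lambda\le e^{cd}$. This holds on every pool, with constants independent of the pool and of $d$. For every training set, the energy uncertainty also bounds the force error at each configuration. The main step is a spectral inequality, proved with matrix entropy: passing to forces multiplies the number of significant kernel eigenvalues by $d$, up to a logarithm. The results also hold for radial kernels on $\R^d$, where the logarithmic overhead is necessary up to iterated logarithms. For sums of site energies, the full factor $d$ can be lost.
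\end{abstract}

\section{Introduction}
\label{sec:introduction}

A learned potential drives a molecular simulation through its forces, and the main expense in building one is the electronic-structure calculations that supply its labels. Each calculation returns an energy together with all $d$ components of the force. Active learning aims to reach a prescribed force accuracy with as few of these calculations as possible.

An inexpensive strategy uses the parameter gradient of the predicted energy as a feature vector, selects the candidate with the largest Gaussian-process (GP) variance, and updates the remaining variances by a rank-one formula. \citet{ananth2026} develop this strategy as AdaptNTK. They find that its score tracks force errors and that it selects very effective training sets. They list as a limitation that the score has only an indirect connection to forces, and that the direct alternative, the force--parameter Jacobian, is much larger.

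The concern is quantitative. A force-aware method accounts for $d+1$ observations per label, and the energy rule accounts for one. Even an optimal design for energy observations could therefore need $d$ times as many configurations as a good design for force observations. This loss does occur for some models (Section~\ref{sec:ablations}). To exclude it, one must show that no method can use its force observations much better than the energy rule does. The argument cannot rest on a convenient input distribution, because pools generated by dynamics are clustered and correlated, and their rare members often matter most.

We give such an argument for wide isotropic networks and radial kernels. The contributions are the following.

\begin{itemize}[leftmargin=*,nosep]
\item On every pool, greedy energy-based acquisition matches the force error of every adaptive procedure up to a constant, with nearly logarithmic overhead in labels and no factor of $d$ (Theorem~\ref{thm:main}). The competing procedure may replace each label by $d+1$ linear measurements of its choice.
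\item For every training set, the energy uncertainty bounds the force error at each configuration (Theorem~\ref{thm:certificate}). A distribution-free lower bound on the spectrum of the force covariance shows that the largest uncertainty along the greedy path is not overly pessimistic (Theorem~\ref{thm:spectrum}).
\item We verify the hypotheses for the full NTK of deep networks and for radial kernels (Proposition~\ref{prop:models}). We also show that the overhead is nearly sharp, and that it can be $d$ without the hypotheses (Propositions~\ref{prop:log} and~\ref{prop:sites}).
\end{itemize}

For these models, the maximum energy uncertainty is thus a stopping criterion for force learning that is both valid and nearly optimal. It can be evaluated before any label is purchased.

\section{Related Work}
\label{sec:related}

Gradient-feature kernels were used for batch acquisition of atomic structures by \citet{zaverkin2022}. \citet{ananth2026} prove that Gaussian sketching preserves the energy uncertainty; their evidence relating it to forces is experimental. \citet{varga2026} compare energy and force-aware tangent kernels. In their experiments force awareness brings no benefit on reactive molecular benchmarks and a clear benefit on a catalyst dataset. \citet{christensen2020} study the value of force labels empirically.

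Greedy variance maximization is known in approximation theory as the $P$-greedy algorithm. Its error for function values is controlled by Kolmogorov widths \citep{devore2013,santin2017}. The closest theorem to ours is that of \citet{neumayer2026}: $O(n\log(1/\varepsilon))$ greedy samples match the error $\varepsilon$ of $n$ arbitrary linear measurements, up to a constant. Applying it to forces means running the algorithm on individual force components, which needs the Jacobians and gives a bound of $O(nd\log(1/\varepsilon))$ configurations. Our theorem removes both the Jacobians and the factor $d$. For passive learning with derivatives, \citet{fisher2025} give precise asymptotics for random feature models and \citet{brogat2026} prove kernel learning rates. \citet{deroos2021} exploit the structure of gradient Gram matrices for computation. \citet{bietti2021} determine the spectral decay of deep ReLU kernels under the uniform measure on the sphere, where the NTK is one derivative rougher than the covariance kernel. We use a distribution-free form of that relation.

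Our spectral inequality can be read as a stable analogue of the growth bound of \citet{macaulay1927} for spaces of polynomials multiplied by the coordinates. Its proof borrows the entropy argument used for random access codes by \citet{nayak1999} and for Chang's inequality by \citet{impagliazzo2014}. The analysis of the greedy path combines a determinant comparison in the manner of \citet{devore2013} with phases of doubly exponential size, as in \citet{khachiyan1996}.

\section{Background}
\label{sec:background}

\subsection{Gaussian processes with force labels}

Configurations lie in $\R^d$ (the \emph{flat} case) or on its unit sphere (the \emph{spherical} case), with $d\ge2$. The true energy $E$ is a centered, mean-square differentiable GP with covariance $\Sigma$. The force is $F=-\nabla E$, using the tangential gradient in the spherical case. We put $\Pi_x=I$ in the flat case and $\Pi_x=I-xx^\top$ in the spherical case. A \emph{label} at $x$ is the pair $(E(x),F(x))$.

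The pool $\X$ is an arbitrary finite set of configurations. After labeling $X\subseteq\X$, the posterior mean has mean-square force error per component
\[
R_X(x)=\frac1d\tr\Cov\bigl(F(x)\mid\text{labels on }X\bigr).
\]
A \emph{linear measurement} is any element of the closed linear span of the values of $E$. Examples are energies and force components, inside or outside the pool, and all their linear combinations. Our benchmark is
\[
\OPT(n)=\inf\ \max_{x\in\X}\ \frac1d\,\Ex\,|\widehat F(x)-F(x)|^2 .
\]
The infimum is over all procedures, possibly adaptive, randomized, and nonlinear, that compute $\widehat F$ from $n(d+1)$ linear measurements. Every force-aware active learner with $n$ labels is such a procedure.

\subsection{Neural tangent kernels}
\label{sec:ntk}

Consider a fully connected network on the unit sphere with $L\ge1$ hidden layers, activation $\varsigma$, and weight and bias scales $\sigma_w,\sigma_b>0$. Write $t=x\cdot y$ and define
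\[
\Sigma_1(t)=\sigma_b^2+\sigma_w^2t,\qquad
\Sigma_{l+1}(t)=\sigma_b^2+\sigma_w^2\,\Ex[\varsigma(u)\varsigma(u')],\qquad
D_l(t)=\sigma_w^2\,\Ex[\varsigma'(u)\varsigma'(u')],
\]
where $(u,u')$ is centered Gaussian with variances $\Sigma_l(1)$ and covariance $\Sigma_l(t)$. At infinite width, the random network is a GP with covariance $\Sigma$, and the inner product of its parameter gradients is the NTK $\Theta$ \citep{jacot2018,lee2019}, where
\begin{equation}
\label{eq:ntk}
\Sigma=\Sigma_{L+1},\qquad \Theta=\sum_{l=1}^{L+1}\Sigma_l\prod_{i=l}^{L}D_i .
\end{equation}

For this or any other positive semidefinite score kernel $\Theta$, the \emph{energy uncertainty} is
\[
U_X(x)=\Theta(x,x)-\Theta_{x,X}(\Theta_{X,X}+\lambda I)^{-1}\Theta_{X,x}.
\]
This is the kernel form of the AdaptNTK score. It decreases as $X$ grows and is at most $\lambda$ on $X$. Throughout, the ridge satisfies $0<\lambda\le1/16$, and logarithms are natural unless a base is shown.

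\section{Methods}
\label{sec:methods}

\subsection{From energy uncertainty to force error}

In a network whose first layer is $Wx+b$, the chain rule gives $\nabla_xE=W^\top\nabla_bE$. The force is therefore obtained by multiplying one block of the energy-gradient features by Gaussian weights. Our hypotheses abstract this structure. Let $g\sim\mathcal N(0,I_d)$, and fix $0<\eta\le1$ and $a\ge1$.

\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item There are functions $\psi_x$, $x\in\X$, from $\R^d$ to a separable complex Hilbert space such that
\[
\Cov(F(x),F(y))=\Pi_x\,\Ex\bigl[gg^\top\langle\psi_x(g),\psi_y(g)\rangle\bigr]\,\Pi_y,
\qquad \Ex\|\psi_x(g)\|^{2+2\eta}\le1,
\]
and the scalar kernel $\kappa(x,y)=\Ex\langle\psi_x(g),\psi_y(g)\rangle$ is real.
\item Let $\kappa^\sharp=\kappa$ in the flat case and $\kappa^\sharp(x,y)=(x\cdot y)\kappa(x,y)$ in the spherical case. As matrices indexed by the pool,
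\[
a^{-1}(\kappa^\sharp+\lambda I)\preceq\Theta+\lambda I\preceq a(\kappa+\lambda I).
\]
\end{enumerate}
The bound $1$ in (A) fixes the unit of energy. For the following models, neither condition restricts the pool.

\begin{proposition}[Admissible models]
\label{prop:models}
After multiplying $E$ by a constant, conditions (A) and (B) hold for every pool and every $\lambda$ in each of the following cases. The multiplier, $\eta$, and $a$ do not depend on $d$, $\X$, or $\lambda$.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item Spherical case: $\Sigma$ and $\Theta$ are given by \eqref{eq:ntk}, for any depth, and $\varsigma$ is ReLU, SiLU, softplus, or tanh.
\item Flat case: $\Sigma(x,y)=\int e^{-v|x-y|^2/2}\,d\pi(v)$ and $\Theta(x,y)=\int v\,e^{-v|x-y|^2/2}\,d\pi(v)$, where $\pi$ is a finite measure on $(0,\infty)$ with finite first moment.
\end{enumerate}
\end{proposition}

Case (ii) includes the Mat\'ern kernels of smoothness greater than one and the rational quadratic kernels. It also includes the Gaussian kernel, for which $\Theta=\Sigma$ and $U_X$ is the usual GP variance of the energy.

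For the rest of Section~\ref{sec:methods} we assume (A) and (B). The constants $C$ depend only on $\eta$ and $a$.

\begin{theorem}[Pointwise force certificate]
\label{thm:certificate}
For every nonempty $X\subseteq\X$ and every $x\in\X$,
\[
R_X(x)\le C\left(1+\frac{\log(|X|/\lambda)}{d}\right)\bigl(\lambda+U_X(x)\bigr).
\]
\end{theorem}

Theorem~\ref{thm:certificate} is proved by predicting all force components with the same scalar weights. This predictor ignores the correlations between components, so a method that exploits them might be far more efficient. The next theorem limits that advantage.

For a positive semidefinite matrix $G$, let $\tail_s(G)$ be the sum of its eigenvalues after the $s$ largest are removed. For $A\subseteq\X$, let $\kappa_A$ be the $|A|\times|A|$ matrix of $\kappa$, and let $G_A$ be the $d|A|\times d|A|$ covariance matrix of the forces on $A$.

\begin{theorem}[Spectral expansion of the force covariance]
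\label{thm:spectrum}
Let $A\subseteq\X$ have $N$ elements, and suppose that $\kappa_A$ has $r\ge1$ eigenvalues that are at least $\tau>0$. Put $k=\lceil(200/\eta)\log(eN/\tau)\rceil$. For every integer $s\ge0$,
\[
s+N\le\frac{dr}{8k}\quad\Longrightarrow\quad\tail_s(G_A)\ge\frac{\tau dr}{4}.
\]
\end{theorem}

If the force components were $d$ independent copies of a GP with kernel $\kappa$, one would need about $dr$ measurements to remove most of the variance $\tau dr$. Theorem~\ref{thm:spectrum} says that, whatever the geometry of $A$, the dependence between components saves at most a logarithmic factor. The reason is that the $r$ leading eigenfunctions, viewed as functions of $g$, carry little entropy. They can therefore depend appreciably on only a small fraction of $k$ disjoint blocks of coordinates. Within each remaining block, their products with the coordinates are nearly orthonormal.

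\subsection{Sequential acquisition without force Jacobians}

Starting from $X_0=\emptyset$, the greedy rule chooses
\[
x_t\in\operatorname*{arg\,max}_{x\in\X\setminus X_{t-1}}U_{X_{t-1}}(x),\qquad X_t=X_{t-1}\cup\{x_t\},
\]
with any fixed tie-breaking rule. We set $X_t=\X$ once the pool is exhausted. The rule uses neither labels nor derivatives of the kernel.

\begin{theorem}[Near-optimal force learning on every pool]
\label{thm:main}
Let $n\ge1$ and $\ell=\log(n/\lambda)$, and suppose that $d\ge C\ell$. If
\[
M\ge C\,n\,\ell\,\log\log(1/\lambda),
\]
then
\[
\max_{x\in\X}U_{X_M}(x)\le C\bigl(\lambda+\OPT(n)\bigr)
\qquad\text{and}\qquad
\max_{x\in\X}R_{X_M}(x)\le C\bigl(\lambda+\OPT(n)\bigr).
\]
\end{theorem}

Theorem~\ref{thm:main} compares the greedy rule with the best procedure for the given pool, and one run satisfies it for all admissible $n$. The bound covers every candidate, including rare ones. The condition $d\ge C\ell$ says that $n/\lambda$ is not exponentially large in the dimension. When it fails, a logarithmic overhead is already of order $d$.

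\begin{corollary}[Label-free stopping rule]
\label{cor:stop}
Let $C$ be the constant of Theorem~\ref{thm:main}, let $n_*$ be the least $n\ge1$ with $\OPT(n)\le\lambda$, and suppose that $d\ge C\log(n_*/\lambda)$. Stop at the first $M\ge1$ with $\max_xU_{X_M}(x)\le2C\lambda$. Then $M=O(n_*\log(n_*/\lambda)\log\log(1/\lambda))$ and $\max_xR_{X_M}(x)=O(\lambda)$.
\end{corollary}

The bound on $M$ is Theorem~\ref{thm:main}, and the error bound then follows from Theorem~\ref{thm:certificate}. Appendix~\ref{app:main} proves the three theorems, and Appendix~\ref{app:models} proves Proposition~\ref{prop:models}.

\section{Sharpness and Cost}

\subsection{Ablations}
\label{sec:ablations}

We first ask whether the logarithmic overhead can be removed. It cannot, even for the Gaussian kernel and even if the error constant is made arbitrarily large.

\begin{proposition}[The overhead is nearly sharp]
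\label{prop:log}
Let $\Theta=\Sigma=e^{-|x-y|^2/2}$ in the flat case. For every $K\ge1$ there are $c_K>0$ and a sequence of instances $(d,\X,\lambda,n,M)$, with $\ell=\log(n/\lambda)\to\infty$ and $\ell/d\to0$, such that
\[
M\ge c_K\,\frac{n\ell}{\log\ell}
\qquad\text{and}\qquad
\max_{x\in\X}R_{X_M}(x)\ge K\bigl(\lambda+\OPT(n)\bigr).
\]
\end{proposition}

We next drop conditions (A) and (B). The factor $d$ then returns for a simple extensive potential.

\begin{proposition}[Failure for sums of site energies]
\label{prop:sites}
For all $d\ge2$ and $n\ge1$ there are a smooth potential $E(x)=\sum_{j=1}^de(x_j)$, linear in standard Gaussian parameters, and a pool with $\OPT(n)=0$, such that greedy selection with the exact NTK has $\max_xR_{X_M}(x)=1$ for every $M<nd$.
\end{proposition}

In this example the total-energy uncertainty favors configurations that repeat one environment, although configurations with many different environments have more informative forces. The value of force-aware acquisition thus depends on the structure of the model. Both propositions are proved in Appendix~\ref{app:lower}.

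\subsection{Computational overhead}

Selecting $M$ configurations is a partial pivoted Cholesky factorization. It takes $O(|\X|M)$ scalar kernel evaluations and $O(|\X|M^2)$ further operations. The predictor in the proof of Theorem~\ref{thm:certificate} reuses the resulting $M\times M$ factor, so the stated error is attained without forming an $Md\times Md$ system.

Condition (B) persists, with $2a$ in place of $a$, if $\Theta$ is replaced by a positive semidefinite matrix $\widetilde\Theta$ that is independent of $E$ and satisfies $\frac12(\Theta+\lambda I)\preceq\widetilde\Theta+\lambda I\preceq2(\Theta+\lambda I)$ on the pool. The theorems therefore apply to any finite-width or sketched NTK of this accuracy. For Gaussian sketches, the concentration argument of \citet{ananth2026}, applied to the whole pool, gives this accuracy with probability $1-\delta$ at sketch dimension $O(\tr[\Theta(\Theta+\lambda I)^{-1}]+\log(1/\delta))$.

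\section{Limitations}

The results have a restricted scope. First, errors are averaged over a Gaussian prior and the score kernel is fixed, so we do not treat misspecified targets or feature learning between batches. Second, the models we verify are isotropic, and the deep networks take normalized inputs. Equivariant message-passing potentials such as those used in AdaptNTK are not covered, and Proposition~\ref{prop:sites} shows that an extension to sums of site energies needs further hypotheses. Third, the constants are large and depend on depth, so the theorems describe scaling and do not give usable numerical budgets. Finally, our upper and lower bounds on the overhead differ by a factor of at most $O(\log^2\ell)$.

\section{Conclusion}

For wide isotropic networks, the NTK uncertainty of the energy is also an uncertainty for forces. It bounds the force error of every training set, and maximizing it greedily is nearly optimal on every pool. Force Jacobians, label adaptivity, and arbitrary linear measurements together save at most a nearly logarithmic factor in labels. Finding a scalar score with the same guarantee for local, extensive potentials is the natural next problem.

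\clearpage
\appendix

\section*{Supplementary Information}

Appendix~\ref{app:main} proves the results that follow from conditions (A) and (B). Appendix~\ref{app:models} verifies these conditions, and Appendix~\ref{app:lower} constructs the two lower bounds. For a Hilbert-valued function $u$ of $g$, we write $\|u\|$ for its pointwise norm and $\|u\|_p=(\Ex\|u\|^p)^{1/p}$. By (A), the force components $F_j(x)$ have the same Gram matrix as the functions
\[
f_{x,j}(g)=(\Pi_xg)_j\,\psi_x(g),
\]
which lie in $L^2$ by H\"older's inequality.

\section{Proofs of the force-learning results}
\label{app:main}

\subsection{The pointwise certificate}

We prove Theorem~\ref{thm:certificate}. Let $X=\{x_1,\dots,x_m\}$. Since $R_X$ vanishes on $X$, we may assume that $x\notin X$. Put $c=(\Theta_{X,X}+\lambda I)^{-1}\Theta_{X,x}$. The quadratic form of $\Theta+\lambda I$ on $\{x\}\cup X$, evaluated at $(1,-c)$, equals $\lambda+U_X(x)$.

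Let $\Psi_y=\psi_y$ in the flat case and $\Psi_y=y\otimes\psi_y$ in the spherical case. These functions have Gram matrix $\kappa^\sharp$ and satisfy $\|\Psi_y\|_{2+2\eta}\le1$. For $u=\Psi_x-\sum_ic_i\Psi_{x_i}$, condition (B) gives
\begin{equation}
\label{eq:residual}
\|u\|_2^2+\lambda(1+|c|^2)\le a\bigl(\lambda+U_X(x)\bigr)\le2a^2 .
\end{equation}
By the triangle and Cauchy--Schwarz inequalities,
\[
\|u\|_{2+2\eta}^2\le(m+1)(1+|c|^2)\le W,\qquad W:=4a^2m/\lambda .
\]

In the flat case, the predictor $\widehat F=\sum_ic_iF(x_i)$ has squared error $\Ex[|g|^2\|u\|^2]$. In the spherical case, take
\[
\widehat F=\sum_ic_i\bigl[(x_i\cdot x)F(x_i)-(F(x_i)\cdot x)\,x_i\bigr].
\]
Substituting $\Pi_{x_i}g\otimes\psi_{x_i}$ for $F(x_i)$ turns the bracket into $[(x_i\cdot x)g-(g\cdot x)x_i]\otimes\psi_{x_i}$, because the radial terms cancel. The same expression with $x$ in place of $x_i$ represents $F(x)$. The error is therefore represented by $g\otimes(x\cdot u)-(g\cdot x)u$, where $x\cdot u$ contracts the first tensor factor. Its pointwise norm is at most $2|g|\|u\|$. The posterior mean is the best predictor, so in both cases
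\[
d\,R_X(x)\le4\,\Ex\bigl[|g|^2\|u\|^2\bigr].
\]

Let $p=1+1/\eta$ and $T=2d+4p\log(W/\lambda)$. From $y_+^p\le(4p/e)^pe^{y/4}$ and $\Ex e^{|g|^2/4}=2^{d/2}$, we obtain $\|(|g|^2-T)_+\|_p\le2p\lambda/W$. H\"older's inequality then gives
\[
\Ex\bigl[|g|^2\|u\|^2\bigr]\le T\|u\|_2^2+\|(|g|^2-T)_+\|_p\,\|u\|_{2+2\eta}^2\le T\|u\|_2^2+2p\lambda .
\]
Together with \eqref{eq:residual}, this proves Theorem~\ref{thm:certificate}. \hfill$\square$

\subsection{The spectral inequality}

We prove Theorem~\ref{thm:spectrum}. We use two standard descriptions of $\tail_s(G)$. It is the minimum of $\tr(PG)$ over orthogonal projections $P$ of corank at most $s$. If $G$ is the Gram matrix of vectors $z_i$, it is also the minimum of $\sum_i\operatorname{dist}(z_i,Q)^2$ over subspaces $Q$ of dimension at most $s$.

\paragraph{Entropy of the leading eigenspace.}
Let $w_1,\dots,w_r$ be orthonormal eigenvectors of $\kappa_A$ with eigenvalues $\mu_\alpha\ge\tau$. The functions
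\[
v_\alpha=\mu_\alpha^{-1/2}\sum_{x\in A}w_\alpha(x)\psi_x
\]
are orthonormal in $L^2$. Their pointwise Gram matrix $H(g)=(\langle v_\alpha(g),v_\beta(g)\rangle)_{\alpha,\beta}$ satisfies
\[
H\succeq0,\qquad \Ex H=I_r,\qquad \tr H\le\tau^{-1}\sum_{x\in A}\|\psi_x\|^2 .
\]
Hence $\|\tr H\|_{1+\eta}\le N/\tau$. Also $N/\tau\ge1$, since $\tr\kappa_A\le N$. Each eigenvalue of $H$ is at most $\tr H$, so Jensen's inequality for the probability density $\tr H/r$ gives
\begin{equation}
\label{eq:entropy}
\Ex\tr(H\log H)\le\Ex[\tr H\,\log\tr H]
\le\frac r\eta\log\frac{\Ex(\tr H)^{1+\eta}}{r}
\le\frac{2r}{\eta}\log\frac N\tau\le\frac{rk}{100}.
\end{equation}

\paragraph{Dividing the entropy among blocks.}
Since $r\le N$, the hypothesis implies $d\ge8k$. Choose disjoint sets $J_1,\dots,J_k\subseteq\{1,\dots,d\}$ of size $m=\lfloor d/k\rfloor\ge d/(2k)$. Define
\[
\Delta(P,P')=\tr(P\log P-P\log P'-P+P'),\qquad
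H_i=\Ex[H\mid g_{J_i}],\qquad e_i=\Ex\,\Delta(H_i,I).
\]
We claim that
\begin{equation}
\label{eq:superadditive}
\sum_{i=1}^ke_i\le\Ex\tr(H\log H).
\end{equation}
We use the theorem that $\Delta$ is jointly convex on pairs of positive definite matrices \citep{lindblad1974}. It suffices to prove \eqref{eq:superadditive} for $(1-\delta)H+\delta I$ and let $\delta\downarrow0$. The moment bound on $\tr H$ justifies this limit and makes all the following expectations finite.

Let $H^{(i)}=\Ex[H\mid g_{J_1},\dots,g_{J_i}]$, with $H^{(0)}=I$. By the martingale property,
\[
\Ex\,\Delta(H^{(i)},H^{(i-1)})=\Ex\tr(H^{(i)}\log H^{(i)})-\Ex\tr(H^{(i-1)}\log H^{(i-1)}).
\]
Conditionally on $g_{J_i}$ alone, the pair $(H^{(i)},H^{(i-1)})$ has mean $(H_i,I)$, because the blocks are independent. By joint convexity, the left side is at least $e_i$. Summing over $i$ bounds $\sum_ie_i$ by $\Ex\tr(H^{(k)}\log H^{(k)})$. One more application of Jensen's inequality gives \eqref{eq:superadditive}.

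\paragraph{Near-orthogonality within a block.}
The $mr$ functions $g_jv_\alpha$, with $j\in J_i$ and $\alpha\le r$, have Gram matrix
\[
\Gamma_i=\Ex\bigl[g_{J_i}g_{J_i}^\top\otimes H_i\bigr]\succeq I_{mr}-Z_i,
\qquad Z_i=\Ex\bigl[g_{J_i}g_{J_i}^\top\otimes(I-H_i)_+\bigr]\succeq0 .
\]
The scalar inequality $y\log y-y+1\ge\frac12(1-y)_+^2$ implies $(\tr(I-H_i)_+)^2\le2r\,\Delta(H_i,I)$. Since $\Ex|g_{J_i}|^4\le3m^2$, the Cauchy--Schwarz inequality gives $\tr Z_i\le m\sqrt{6re_i}$. By \eqref{eq:entropy} and \eqref{eq:superadditive},
\[
\sum_i\tr Z_i\le m\Bigl(6rk\sum_ie_i\Bigr)^{1/2}\le\frac{kmr}{4}.
\]
Put $s'=s+N$, so that $s'\le dr/(8k)\le mr/4$. The first description of the tail gives $\tail_{s'}(\Gamma_i)\ge mr-s'-\tr Z_i$. Therefore
\begin{equation}
\label{eq:blocks}
\sum_{i=1}^k\tail_{s'}(\Gamma_i)\ge\frac{kmr}{2}\ge\frac{dr}{4}.
\end{equation}

\paragraph{Returning to forces.}
Let $Q_0\subseteq L^2$ be a subspace of dimension at most $s$ that attains $\tail_s(G_A)$ for the functions $f_{x,j}$. Let $Q$ be the span of $Q_0$ and the $N$ functions $(g\cdot x)\psi_x$, $x\in A$. Then $\dim Q\le s'$ and $g_j\psi_x-f_{x,j}\in Q$. Orthonormality of the $w_\alpha$ gives
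\[
\tail_s(G_A)\ge\sum_{j,x}\operatorname{dist}(g_j\psi_x,Q)^2
\ge\sum_{j,\alpha}\mu_\alpha\operatorname{dist}(g_jv_\alpha,Q)^2
\ge\tau\sum_{i=1}^k\tail_{s'}(\Gamma_i).
\]
Theorem~\ref{thm:spectrum} now follows from \eqref{eq:blocks}. \hfill$\square$

\subsection{The greedy path}

We prove Theorem~\ref{thm:main}. Put $s=n(d+1)$ and $\varepsilon=\lambda+\OPT(n)$.

\paragraph{A lower bound for all procedures.}
For every fixed $A\subseteq\X$,
\begin{equation}
\label{eq:opt}
\tail_s(G_A)\le d\,|A|\,\OPT(n).
\end{equation}
This is the classical argument for adaptive information under a Gaussian prior \citep{traub1988}. Condition on the random seed of a procedure and on its successive answers. Each measurement is determined by the preceding history. By induction, the posterior is Gaussian, and each answer subtracts a matrix of rank at most one from the covariance of the forces on $A$. By Weyl's inequalities, the final covariance has trace at least $\tail_s(G_A)$. This trace bounds the total conditional squared error of any estimator on $A$ from below. Taking expectations proves \eqref{eq:opt}.

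\paragraph{Choice of parameters.}
Let $N=\lceil C_1n\ell\rceil$ and $k_0=\lceil(200/\eta)\log(N/\lambda)\rceil$. Since $\log(N/\lambda)\le(2+\log(2C_1))\ell$, we can choose $C_1=C_1(\eta)$ so that $N\ge96k_0n$. Taking $C$ large in the hypothesis also ensures $d\ge48k_0$. Hence
\begin{equation}
\label{eq:budget}
s+N\le2nd+N\le\frac{dN}{24k_0}.
\end{equation}
Let $M_0=\lceil2N\log\log(1/\lambda)\rceil$. If $|\X|\le M_0$, the whole pool is labeled and the conclusions are immediate. Assume that $|\X|>M_0$.

The numbers $p_t=\lambda+U_{X_{t-1}}(x_t)$ are the successive Cholesky pivots of $\Theta+\lambda I$. They are nonincreasing, and $p_1\le2a$ by (B). Put $T=14a\varepsilon$. We claim that $p_{M_0}<4T$.

\paragraph{Large pivots produce many large eigenvalues.}
Suppose instead that $p_{M_0}\ge4T$. Then $p_t/T\in[4,1/\lambda)$ for all $t\le M_0$. This range is covered by at most $\log_2\log_2(1/\lambda)\le2\log\log(1/\lambda)$ intervals $[\rho,\rho^2)$, with $\rho=4^{2^i}$ and $i\ge0$. Some $N$ consecutive steps therefore have $p_t/T\in[\rho,\rho^2)$ for a single $\rho\ge4$.

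Let $A$ be the set selected in these steps. Let $S$ be the Schur complement of $\Theta+\lambda I$ on $A$ after the earlier selections are eliminated. Its determinant is the product of the $N$ pivots. By the greedy choice, each diagonal entry is at most the first of these pivots. Thus
\[
\det(S/T)\ge\rho^N,\qquad \tr(S/T)\le\rho^2N .
\]
Let $\theta N>0$ be the number of eigenvalues of $S/T$ that are at least one. The arithmetic--geometric mean inequality gives
\[
\rho^N\le(\rho^2/\theta)^{\theta N}\le\rho^{2\theta N}e^{N/e}.
\]
Hence $1-2\theta\le1/(e\log4)<1/3$, and $\theta>1/3$.

\paragraph{Conclusion.}
We have $S\preceq\Theta_{A,A}+\lambda I\preceq a(\kappa_A+\lambda I)$. So $\kappa_A$ has $r\ge N/3$ eigenvalues that are at least $14\varepsilon-\lambda\ge13\varepsilon$. Apply Theorem~\ref{thm:spectrum} with $\tau=13\varepsilon$. Its parameter $k$ is at most $k_0$, so \eqref{eq:budget} verifies its hypothesis. It yields
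\[
\tail_s(G_A)\ge\tfrac{13}{12}\,\varepsilon dN>dN\OPT(n).
\]
The set $A$ does not depend on the labels, so this contradicts \eqref{eq:opt}.

Thus $p_{M_0}<56a\varepsilon$, and $U_{X_{M_0}}\le56a\varepsilon$ on the whole pool. Since $\log(M_0/\lambda)=O(\ell)=O(d)$, Theorem~\ref{thm:certificate} gives $R_{X_{M_0}}\le C\varepsilon$ on the whole pool. Both quantities decrease under further acquisition, which completes the proof. \hfill$\square$

\section{Verification of the models}
\label{app:models}

This appendix proves Proposition~\ref{prop:models}. It suffices to bound the moment in (A) by a constant independent of $d$, because rescaling $E$ then changes only $a$.

\subsection{Radial kernels}

Take the Hilbert space $L^2(\pi)$ and put $\psi_x(g)(v)=\sqrt v\,e^{\ii\sqrt v\,g\cdot x}$. Differentiating the identity $e^{-v|x-y|^2/2}=\Ex e^{\ii\sqrt v\,g\cdot(y-x)}$ once in $x$ and once in $y$ gives the covariance formula in (A). Moreover, $\|\psi_x(g)\|^2=\int v\,d\pi$ is constant, and $\kappa=\Theta$. This proves case (ii).

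\subsection{Deep networks: condition (A)}

We use the probabilists' Hermite polynomials $\He_k$. For standard Gaussians $Z,Z'$ with correlation $t$, they satisfy $\Ex[\He_k(Z)\He_{k'}(Z')]=\delta_{kk'}k!\,t^k$.

Let $b=\sigma_b^2/(\sigma_b^2+\sigma_w^2)\in(0,1)$. All four activations are Lipschitz. Expand $\varsigma$ and $\varsigma'$ in Hermite polynomials, as in \citet{daniely2016}. By induction, each $\Sigma_l$ and $D_l$ is a power series in $b+(1-b)t$ with nonnegative summable coefficients, and $\Sigma_{l+1}'=D_l\Sigma_l'$. We will construct features whose kernel is
\begin{equation}
\label{eq:kappa}
\kappa(t):=\Sigma'(t)=\sigma_w^2\prod_{l=1}^LD_l(t)=\sum_{q\ge0}\beta_q\bigl(b+(1-b)t\bigr)^q,
\qquad\beta_q\ge0,\quad\sum_q\beta_q<\infty .
\end{equation}

\paragraph{Construction.}
Let $Y\ge0$ be such that $Y^2$ is exponential with mean $b/(1-b)$. For $u\in\R$, define an element of $L^2(Y)$ by
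\[
\chi_q(u)=\frac{(1-b)^{q/2}}{\sqrt{q!}}\He_q(u+\ii Y).
\]
We have $\He_q(u+\ii Y)=\sum_k\binom qk\He_k(u)(\ii Y)^{q-k}$ and $\Ex Y^{2j}=j!\,(b/(1-b))^j$. Hence
\[
\Ex\langle\chi_q(Z),\chi_q(Z')\rangle=\sum_k\binom qk\bigl((1-b)t\bigr)^kb^{q-k}=\bigl(b+(1-b)t\bigr)^q .
\]
Put $\psi=\bigoplus_q\sqrt{\beta_q}\,\chi_q$ and $\psi_x(g)=\psi(g\cdot x)$. These features have the kernel \eqref{eq:kappa}.

\paragraph{Moment bound.}
Mehler's formula states that, for $0\le\rho<1$ and real $u,y$,
\[
\sum_{q\ge0}\frac{\rho^q}{q!}|\He_q(u+\ii y)|^2=(1-\rho^2)^{-1/2}\exp\Bigl(\frac{\rho u^2}{1+\rho}+\frac{\rho y^2}{1-\rho}\Bigr).
\]
Set $\rho=(1-b)z$ with $0\le z<1$. Since $\Ex e^{\rho Y^2/(1-\rho)}=(1-\rho)/(1-z)$, averaging over $Y$ gives
\[
\sum_{q\ge0}z^q\|\chi_q(u)\|^2=\frac{\Phi_u(z)}{1-z},
\qquad \Phi_u(z)=\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^{1/2}\exp\Bigl(\frac{\rho u^2}{1+\rho}\Bigr).
\]
So $\|\chi_q(u)\|^2$ is a partial sum of the Taylor coefficients of $\Phi_u$.

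The function $\Phi_u$ is analytic for $|\rho|<1$. On the circle $|\rho|=1-b/2$, which has radius greater than one in the variable $z$,
\[
\operatorname{Re}\frac{\rho}{1+\rho}\le\frac{|\rho|}{1+|\rho|}=\frac{2-b}{4-b}=:\vartheta .
\]
Cauchy's estimates give $\|\chi_q(u)\|^2\le C_be^{\vartheta u^2}$, uniformly in $q$. Therefore $\|\psi(u)\|^2\le C_b\kappa(1)e^{\vartheta u^2}$. For $\eta=b/4$ we have $(1+\eta)\vartheta<1/2$. Since $g\cdot x$ is standard Gaussian, $\Ex\|\psi_x\|^{2+2\eta}$ is finite and independent of $x$ and $d$.

\paragraph{Force covariance.}
Write $\kappa(t)=\sum_k\kappa_kt^k$ and $\psi=\sum_kh_k\He_k/\sqrt{k!}$, so that $\|h_k\|^2=\kappa_k$. For a tangent vector $\xi\perp x$, the function $(g\cdot\xi)\He_k(g\cdot x)$ is the derivative in $x$, along $\xi$, of $\He_{k+1}(g\cdot x)/(k+1)$. Differentiating the orthogonality relation along $\xi\perp x$ and $\xi'\perp y$ gives
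\[
\Ex\bigl[(g\cdot\xi)(g\cdot\xi')\langle\psi_x,\psi_y\rangle\bigr]
=\sum_k\frac{\kappa_k}{k+1}\,\partial_\xi\partial_{\xi'}(x\cdot y)^{k+1}.
\]
The expansions converge in $L^2$ because $g\cdot\xi$ is independent of $g\cdot x$, and likewise for $\xi'$ and $y$. Since $\Sigma(t)=\Sigma(0)+\sum_k\kappa_kt^{k+1}/(k+1)$, the right side is $\Cov(\xi\cdot F(x),\xi'\cdot F(y))$. This proves (A).

\subsection{Deep networks: condition (B)}

Write $P\ll P'$ for coefficientwise inequality of power series in $t$. By the Schur product theorem, it implies $P\preceq P'$ for the kernel matrices on any subset of the sphere. It therefore suffices to show that $t\kappa\ll\Theta\ll C\kappa$. In this subsection, constants depend only on the architecture.

The term $l=1$ of \eqref{eq:ntk} is $(\sigma_b^2/\sigma_w^2+t)\kappa$, which gives the lower bound. For the upper bound, note that $D_l(0)>0$ because $b>0$, and hence $\Sigma_l'(0)>0$. It follows that
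\[
\Sigma_l\ll\Sigma_l(0)+t\Sigma_l'\ll\Bigl(\frac{\Sigma_l(0)}{\Sigma_l'(0)}+t\Bigr)\Sigma_l' .
\]
As $\Sigma_l'\prod_{i\ge l}D_i=\kappa$, we obtain $\Theta\ll C(1+t)\kappa$. By the product formula in \eqref{eq:kappa}, it remains to prove $tD_1\ll CD_1$.

\paragraph{Hermite coefficients of the activation.}
With $v=\Sigma_1(1)$, we have
\[
D_1(t)=\sum_kc_k\bigl(b+(1-b)t\bigr)^k,\qquad
c_k=\frac{\sigma_w^2}{k!}\bigl(\Ex[\varsigma'(\sqrt vZ)\He_k(Z)]\bigr)^2 .
\]
Let $j=1$ for tanh and $j=2$ for the other activations. Then $\varsigma^{(j)}$ is a finite signed measure. For ReLU, SiLU, softplus, and tanh, respectively, its Fourier transform $h(\omega)$ is
\[
1,\qquad\frac{\pi^2\omega^2\cosh\pi\omega}{\sinh^2\pi\omega},\qquad
\frac{\pi\omega}{\sinh\pi\omega},\qquad\frac{\pi\omega}{\sinh(\pi\omega/2)} .
\]
Each of these is even and at least $ce^{-\pi|\omega|}$. Gaussian integration by parts and Fourier inversion give, for $k\ge1$,
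\[
\Ex[\varsigma'(\sqrt vZ)\He_k(Z)]=\frac{v^{k/2}}{2\pi}\int(\ii\omega)^{k+1-j}h(\omega)e^{-v\omega^2/2}\,d\omega .
\]
When $k+1-j$ is even, the integrand has constant sign. Restricting to $\sqrt v\,\omega\in[\sqrt k,\sqrt k+1]$ bounds the absolute value below by $(k/e)^{k/2}e^{-O(\sqrt k)}$. By Stirling's formula, $c_k\ge e^{-O(\sqrt k)}$ for all $k\ge1$ of this parity.

\paragraph{Consecutive coefficients.}
Let $P_k(q)=\binom kq(1-b)^qb^{k-q}$. The coefficient of $t^q$ in $D_1$ is $\delta_q=\sum_kc_kP_k(q)>0$. For large $q$, choose $k$ of the above parity within $2$ of $q/(1-b)$. Then $P_k(q)\ge c/\sqrt q$, so $\delta_q\ge e^{-O(\sqrt q)}$.

If $k\le(1+b/2)q$, then $k(1-b)\le(1-b/2)q$, and Hoeffding's inequality gives $P_k(q)\le e^{-b^2q/3}$. For large $q$, these values of $k$ thus contribute at most half of $\delta_q$. Consequently,
\[
\delta_{q+1}=\sum_kc_kP_k(q)\,\frac{(k-q)(1-b)}{(q+1)b}
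\ge\frac{\delta_q}{2}\cdot\frac{q(1-b)}{2(q+1)}\ge\frac{1-b}{8}\,\delta_q .
\]
The finitely many remaining ratios $\delta_{q+1}/\delta_q$ are positive. Hence $tD_1\ll CD_1$, which completes the proof of Proposition~\ref{prop:models}. \hfill$\square$

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{Logarithmic overhead}

We prove Proposition~\ref{prop:log}. The pool consists of a small hypercube, which occupies the greedy rule, and a distant pair of nearby points, which the rule neglects.

Fix $0<\theta\le1/16$, take $q$ large, and put $d=q^2$ and $r=\binom dq$. Choose $h>0$ so that $p=(1-e^{-2h^2})/2$ satisfies $p/(1-p)=\theta/q$. Then $h^2\le2p$. Let $w_k$ be the probability that a binomial variable with parameters $d$ and $p$ equals $k$, and put $w=w_q$. Since $w_{k+1}\le\theta w_k$ for $k\ge q$, and $r\ge q^q$,
\begin{equation}
\label{eq:binomial}
\sum_{k>q}w_k\le2\theta w,\qquad
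w=r(\theta/q)^q(1+\theta/q)^{-d}\ge(\theta e^{-\theta})^q .
\end{equation}
The pool is $\{-h,h\}^d$ together with two points at squared distance $w/8$ from each other, placed far from the cube. Set $\lambda=\theta w$, $n=\lceil7r/q\rceil$, and $M=\lfloor r/2\rfloor$.

Represent $E(x)$ by $e^{\ii g\cdot x}$. For $\zeta\in\{-1,1\}^d$,
\[
e^{\ii hg\cdot\zeta}=\sum_{S\subseteq\{1,\dots,d\}}\Bigl(\prod_{j\in S}\zeta_j\Bigr)\varphi_S,
\qquad \varphi_S=\prod_{j\in S}\ii\sin(hg_j)\prod_{j\notin S}\cos(hg_j).
\]
The $\varphi_S$ are orthogonal by parity, and $\|\varphi_S\|_2^2=p^{|S|}(1-p)^{d-|S|}$. The functions $\varphi_S$ and $\ii g_j\varphi_S$ represent the Walsh coefficients of $E$ and $\partial_jE$ on the cube, so they are linear measurements.

\paragraph{The benchmark.}
Measure $\ii g_j\varphi_S$ whenever $|S|<q$, and whenever $|S|=q$ and $j\in S$. Also measure $\varphi_S$ for $|S|=q+1$, and the forces at the two distant points. For large $q$, this takes at most $4qr+qr+qr+2d\le7qr\le n(d+1)$ measurements.

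For $|S|=q$ and $j\notin S$, estimate $\ii g_j\varphi_S$ by $\varphi_{S\cup\{j\}}/h$. Because $|z\cos z-\sin z|\le|z|^3/3$, the squared error is $O(h^4)\|\varphi_S\|_2^2$. For $|S|>q$, estimate it by zero, with squared error at most $6\|\varphi_S\|_2^2$. For fixed $j$, these errors are orthogonal by parity. By \eqref{eq:binomial}, there is an absolute constant $C_0$ with
\[
\lambda+\OPT(n)\le\theta w+O(h^4)w+12\theta w\le C_0\theta w .
\]

\paragraph{The greedy rule.}
Under the uniform measure on the cube, the second-moment operator of the features has $r$ eigenvalues equal to $w/r$. The score $U_X$ is at least the squared distance to the span of the labeled features. Whenever $|X|\le r/2$, some point of the cube therefore has $U_X\ge w/2$. This point is unlabeled, since $\lambda<w/2$.

Once one distant point is labeled, the other has $U_X\le w/8+\lambda<w/2$. So at least one distant point is still unlabeled after $M$ steps. Given only the label of its partner, each of its $d-1$ force components orthogonal to the segment between them has variance $1-e^{-w/8}\ge w/16$.

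The covariance matrices of the labels on the cube and at the partner are nonsingular, because the functions $e^{\ii g\cdot x}$ and $g_je^{\ii g\cdot x}$ are linearly independent. Their cross-covariances vanish as the pair recedes from the cube, so the effect of the cube's labels on these variances tends to zero. For a sufficiently distant pair,
\[
\max_xR_{X_M}(x)\ge\frac w{32}\ge\frac{\lambda+\OPT(n)}{32C_0\theta}.
\]
Choose $\theta\le1/(32C_0K)$. By \eqref{eq:binomial} and $q^q\le r\le(eq)^q$, we have $q\le\ell\le C_\theta\,q\log q$ for large $q$. Hence $\ell/d\to0$ and $M\ge qn/15\ge c_Kn\ell/\log\ell$. \hfill$\square$

\subsection{Sums of site energies}

We prove Proposition~\ref{prop:sites}. Let $\chi$ be a smooth function that is supported in $(-1/2,1/2)$ and equals one near zero. With independent standard Gaussian parameters $\alpha_i,\beta_i$, put
\[
e(z)=\sum_{i=1}^{nd}\bigl(\alpha_i+\beta_i(z-i)\bigr)\chi(z-i).
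\]
The model is linear in its parameters, so its NTK is its covariance. The pool contains the $nd$ uniform configurations $(i,\dots,i)$ and $n$ mixed configurations, whose coordinates together list $1,\dots,nd$ exactly once.

The forces on the mixed configurations reveal every $\beta_i$, and hence every force in the pool. Thus $\OPT(n)=0$. As long as only uniform configurations have been labeled, each remaining uniform configuration has uncertainty $d^2$, while each mixed one has uncertainty at most $d$. The greedy rule therefore labels all $nd$ uniform configurations first. Until it finishes, some $\beta_i$ is independent of all the labels, and the force error at $(i,\dots,i)$ equals its prior value $1$. \hfill$\square$

\end{document}
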